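# On the Price of Accuracy for Structured Losses between Hamming and 0-1

Claude

*Autonomous unpublished manuscript*

**Abstract.** For outputs with $T$ binary variables, Osokin, Bach and Lacoste-Julien showed that the calibration function of their quadratic surrogate is of order $1/T$ for the Hamming loss and $2^{-T}$ for the 0-1 loss, and that giving up consistency can help. We determine how much it can help for standard losses of full rank. For a smooth function of the Hamming distance, each additional factor $T$ buys one degree of uniform polynomial approximation. A suitable score subspace attains this trade-off, and no subspace, weighting or predictor beats it. The same exponents govern the sample complexity of arbitrary learning algorithms. We characterize the tractable losses of this form, and show that the Hamming loss truncated at $\tau\in(0,1)$ is tractable only for $\tau=1/2$. For the Jaccard loss, accuracy $\varepsilon$ costs $T^{\log(1/\varepsilon)/\log(3+2\sqrt2)+O(1)}$.

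## 1 Introduction

In structured prediction, a learner outputs a combinatorial object, such as a labeling of $T$ positions or a subset of $T$ items, and is judged by a task loss. Osokin, Bach and Lacoste-Julien [1] measure the difficulty of a task loss by the *calibration function* of a quadratic surrogate. This is the surrogate accuracy that guarantees task accuracy $\varepsilon$. Their analysis has two main lessons:

1. Low rank helps. With scores in the column space of the loss matrix, the calibration function is $\varepsilon^2/(8T)$ for the Hamming loss and $\varepsilon^2/2^{T+2}$ for the 0-1 loss.
2. Inconsistency can help. For a mixture of the 0-1 loss and a block loss, a smaller score subspace creates an error floor, but gives an exponentially larger calibration function above that floor.

Many common losses are structured and yet have full rank. Examples are the Jaccard loss (intersection over union), the Euclidean distance and the Gaussian-kernel loss. For these, the general bounds of [1, Theorems 7 and 8] are exponentially small. Struminsky et al. [2] bound the calibration function from below for any given subspace. We ask what the *best* subspace achieves, and whether any other method can do better.

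**Contributions.** We answer both questions for functions of the normalized Hamming distance $t$, and we find the optimal exponent for the Jaccard loss up to an additive constant. The table shows some consequences. Each entry describes both the inverse of the best calibration function and the minimax number of samples, for small fixed $\varepsilon$ as $T\to\infty$.

| Task loss | Cost of accuracy $\varepsilon$ |
|---|---|
| Polynomial of degree $d$ in $t$ | $\Theta(T^d)$ |
| Gaussian, $1-e^{-\beta t}$ | $T^{(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$ |
| Jaccard | $T^{\log(1/\varepsilon)/\log(3+2\sqrt2)+O(1)}$ |
| Euclidean, $\sqrt t$ | $T^{\Theta(1/\varepsilon)}$ |
| $\min(t,\tau)$ with $\tau\in(0,1)\setminus\{1/2\}$ | $e^{\Omega(T)}$ |
| $\min(t,1/2)$ | $\Theta(T)$ |

For functions of the Hamming distance, the guarantees on the calibration function use the unmodified surrogate and argmax predictor of [1]. Only the subspace is new.

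Section 2 gives the setting, and Sections 3 and 4 state the results. Section 5 discusses related works and Section 6 concludes. The proofs are in the appendix.

## 2 Structured prediction setup

Predictions $c$ and labels $y$ range over a set of size $k=2^T$, and the task loss is a matrix $L\in[0,1]^{k\times k}$. Under a label distribution $q$, the excess risk of $c$ is
$$\delta\ell(c,q):=(Lq)_c-\min_{c'}(Lq)_{c'}.$$
As in [2], the minimum is over all predictions, so the approximation error of a subspace is counted.

For a probability vector $w$ on predictions, let $\|f\|_w^2:=\sum_cw_cf_c^2$ and
$$\Phi_w(f,y):=\tfrac12\|f+L(:,y)\|_w^2 .$$
Uniform $w$ gives the quadratic surrogate of [1].

**Definition 1 (Best calibration functions).** For weights $w$, a subspace $\mathcal F\subseteq\mathbb R^k$ and a map $\mathrm{pred}$ from $\mathcal F$ to predictions, let
$$H(\varepsilon):=\inf\Big\{\mathbb E_q\Phi_w(f,y)-\min_{f'\in\mathcal F}\mathbb E_q\Phi_w(f',y)\;:\;f\in\mathcal F,\ \delta\ell(\mathrm{pred}(f),q)\ge\varepsilon\Big\},$$
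where the infimum is over $f$ and $q$. Let $H^\circ(\varepsilon)$ be the supremum of $H(\varepsilon)$ over $\mathcal F$, with uniform $w$ and $\mathrm{pred}=\arg\max$. Let $H^*(\varepsilon)$ be the supremum over all $w$, $\mathcal F$ and $\mathrm{pred}$.

Thus $H^\circ\le H^*$, and $H^\circ$ is the best that the quadratic surrogate of [1] can achieve. To compare with arbitrary algorithms, we add inputs $x$, with conditional label distributions $q_x$ and a Hilbert-space feature map satisfying $\|\psi(x)\|\le1$.

**Assumption 2 (Well-specified scores).** For each $c$ there is a vector $\theta_c$ with $\|\theta_c\|\le B$ and $(Lq_x)_c=\langle\theta_c,\psi(x)\rangle$ for all $x$.

This is the well-specification assumption of [1] with a norm bound. The computation in [1, App. F] starts from a stronger hypothesis on the individual probabilities, but uses it only through Assumption 2. Our sample lower bounds concern Assumption 2, not that stronger hypothesis. Our bounds on calibration functions need neither.

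Let $N(\varepsilon,B)$ be the least number of i.i.d. examples with which some learner has expected excess risk at most $\varepsilon$ on every problem satisfying Assumption 2. The learner knows $L$, $B$ and $\psi$, may be randomized, and has unlimited computation. We take $B\ge1$. Unless stated otherwise, asymptotic notation refers to $T\to\infty$, with constants that may depend on $\varepsilon$ and on the family of losses.

## 3 Calibration function analysis for distance losses

Let $c,y\in\{\pm1\}^T$ and $u(c,y):=\langle c,y\rangle/T$. A *profile* is a continuous function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$. Applying it to the normalized Hamming distance gives the loss
$$L(c,y)=g(u(c,y)),\qquad g(u):=\varphi\big(\tfrac{1-u}2\big).$$
We call $\varphi$ *smooth* if it is infinitely differentiable near $1/2$. For such a profile, define
$$\mathcal P_d:=\operatorname{span}\big(\{1\}\cup\{u^j,u^{j-2},u^{j-4},\dots\;:\;1\le j\le d,\ g^{(j)}(0)\ne0\}\big),$$
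using non-negative exponents only, and
$$E_d:=\min_{p\in\mathcal P_d}\ \max_{|u|\le1}|g(u)-p(u)|.$$
If no derivative of $g$ vanishes at $0$, then $E_d$ is the usual error of best polynomial approximation of degree $d$.

**Theorem 3 (One degree per factor $T$).** For every smooth profile there is a non-decreasing function $\omega:(0,1]\to(0,1]$ with the following properties.

1. If $d\ge1$ and $\varepsilon>2E_d$, then $H^\circ(\varepsilon)=\Omega(T^{-d})$ and $N(\varepsilon,B)=O(B^2T^d)$.
2. If $d\ge0$, $E_d>0$ and $\varepsilon<\omega(E_d)$, then $H^*(\varepsilon)=O(T^{-d-1})$. Moreover, $N(\varepsilon,B)=\Omega(T^{d+1})$ for all $B$ above a constant $B_0(\varphi,d)$.
3. If $\varphi$ is non-decreasing, concave and not linear on $[0,1/2]$, then $\omega$ can be taken linear.

In the concave case, the best accuracy available at cost $T^d$ is therefore $E_d$, up to a factor that does not depend on $d$.

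**Why derivatives at $1/2$ matter.** A typical prediction is at distance $1/2\pm O(T^{-1/2})$ from the label. The $j$-th Taylor term of $g$ thus contributes about $T^{-j}$ to the surrogate. Surrogate accuracy $T^{-d}$ reveals the moments of $q$ that correspond to $\mathcal P_d$, and these can be recombined into the best approximation of $g$. Our subspace performs the recombination on a set of predictions that has negligible weight in the surrogate but contains the argmax.

**Corollary 4 (Dichotomy).** For a smooth profile, the following are equivalent, with all bounds understood for large $T$:

1. For each $\varepsilon>0$, $1/H^\circ(\varepsilon)$ is bounded by a polynomial in $T$.
2. For each $\varepsilon>0$, $1/H^*(\varepsilon)$ is bounded by a polynomial in $T$.
3. For each $\varepsilon>0$, $N(\varepsilon,B)$ is bounded by a polynomial in $T$ and $B$.
4. Each of $g(u)+g(-u)$ and $g(u)-g(-u)$ is a polynomial or has infinitely many non-zero derivatives at $0$.

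**Bounds for specific losses.** The polynomial, Gaussian and Euclidean rows of the table follow from Theorem 3 (App. B.3). The truncated Hamming loss shows that a kink at the typical distance can make learning much easier.

**Proposition 5 (Truncated Hamming loss).** Let $\varphi(t)=\min(t,\tau)$ with $0<\tau<1$. For all sufficiently small fixed $\varepsilon$ and sufficiently large fixed $B$:

- if $\tau\ne1/2$, then $1/H^*(\varepsilon)$ and $N(\varepsilon,B)$ are $e^{\Omega(T)}$;
- if $\tau=1/2$, then $1/H^\circ(\varepsilon)$, $1/H^*(\varepsilon)$ and $N(\varepsilon,B)$ are $\Theta(T)$.

## 4 Calibration function analysis for the Jaccard loss

Now let $c,y\subseteq\{1,\dots,T\}$ and $L=1-J$, where $J(c,y):=|c\cap y|/|c\cup y|$ and $J(\emptyset,\emptyset):=1$. Put $\rho:=3+2\sqrt2$.

**Theorem 6 (Jaccard loss).** Fix $B\ge4$ and $0<\varepsilon\le\rho^{-2}$, and let $l:=\lfloor\log_\rho(1/\varepsilon)\rfloor$. Then $1/H^*(\varepsilon)$ and $N(\varepsilon,B)$ are both $\Omega(T^{l-1})$ and $O(T^{l+4})$.

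So $T^d$ samples give a minimax excess risk of $(3-2\sqrt2)^d$, up to an absolute constant factor, once $T$ is large. In particular, no learner has sample complexity polynomial in $T$ and $1/\varepsilon$. The upper bound uses weights that cover a range of set sizes, and an affine map applied before the argmax.

**Comparison with the $F_1$ loss.** The score $F_1=2|c\cap y|/(|c|+|y|)$ satisfies $J=F_1/(2-F_1)$, yet its loss is much easier. Its matrix has rank $r=O(T^2)$ [4]. By the Kiefer–Wolfowitz theorem [8], some $w$ satisfies $\|f\|_\infty\le\sqrt r\|f\|_w$ on the column space. Lemma 7 below, applied to the projection on that space, gives $N=O(B^2T^3/\varepsilon^4)$ with an absolute constant.

## 5 Related works

**Inconsistent quadratic surrogates.** The closest works are [1] and [2]. The latter gives a guarantee for an arbitrary fixed subspace and applies it to tree-structured losses and mean average precision. Theorem 3 optimizes over subspaces and supplies a converse valid for all of them.

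**Learning bounds.** Ciliberto et al. [3] and Nowak-Vila et al. [4] prove upper bounds for least-squares methods. A remark in [4] asks how minimax rates depend on the size of the output space. Our results answer this for the losses above under Assumption 2. Bello et al. [5] prove minimax lower bounds for factor-graph classes under the Hamming loss.

**Jaccard loss.** Zhang [6] shows that exact calibration requires exponential dimension, while MinHash features give any positive error floor $\varepsilon$ in dimension polynomial in $T$ and $1/\varepsilon$. By Theorem 6, this small dimension does not give polynomial sample complexity under Assumption 2. There is no contradiction, since the conditional mean of those features need not have a small norm. Zhang also obtains the floor $3-2\sqrt2$ by predicting for $F_1$. That constant is the degree-one case of the approximation rate in Theorem 6.

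**Techniques.** We use several known ideas:

- Lower bounds from measures with matching moments go back to Lepski et al. [10], and the unseen-input argument is classical [14].
- A staircase with one degree per power of the dimension is known for regression with dot-product kernels on the *input* space [11].
- The analysis of stochastic gradient descent in Lemma 7 follows [12, 13].
- We use the sample spaces of [15], the set systems of [16] and the MinHash identity [7]. Creating a tie with the empty set also appears in [6].

## 6 Conclusion

Giving up consistency replaces the exponential constants of [1] by powers of $T$ for many full-rank losses. Approximation theory determines the exponent, and no learner improves on it under Assumption 2.

Our bounds are asymptotic in $T$ and worst-case over feature maps, and they do not address the computational cost of the argmax. The exact accuracies at which the exponent jumps remain open.

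---

# Supplementary Material (Appendix)

**Outline**

- Section A: Two technical lemmas.
- Section B: Distance losses: lower bound on the calibration function (B.1), upper bound (B.2), consequences (B.3).
- Section C: Jaccard loss: lower bound on the calibration function (C.1), upper bound (C.2).

## A Technical lemmas

For a matrix $A$, let $\gamma(A)$ be the least $\Gamma$ such that $A_{ij}=\langle a_i,v_j\rangle$ for vectors with $\|a_i\|\le\Gamma$ and $\|v_j\|\le1$. This is the usual factorization norm. It is at most the largest Euclidean norm of a row. It does not increase when columns are replaced by convex combinations of columns.

**Lemma 7 (Decoding).** Suppose that a matrix $D\in\mathbb R^{k\times k}$, a vector $b$, weights $w$ and numbers $E\le1/2$ and $\Lambda$ satisfy
$$|(DL)(c,y)+b_c-L(c,y)|\le E,\qquad\|Df\|_\infty\le\Lambda\|f\|_w$$
for all $c,y,f$. Let $\Gamma:=\min\{\gamma(DL),\sqrt{2\ln(2k)}\}$ and $\delta:=\varepsilon-2E>0$. Then
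$$H^*(\varepsilon)\ge\frac{\delta^2}{8\Lambda^2},\qquad N(\varepsilon,B)\le\Big\lceil\frac{16B^2\Lambda^2}{\delta^2}\max\Big\{1,\frac{16\Gamma^2}{\delta^2}\Big\}\Big\rceil.$$

*Proof.* Take $\mathcal F=\mathbb R^k$ and $\mathrm{pred}(f)=\arg\max(Df-b)$. Since $\|Df-b+Lq\|_\infty\le E+\|D(f+Lq)\|_\infty$, we have
$$\delta\ell(\mathrm{pred}(f),q)\le2E+2\|D(f+Lq)\|_\infty.\tag{1}$$
The excess surrogate risk is $\frac12\|f+Lq\|_w^2$, which gives the first claim.

For the second, write $\psi_i=\psi(x_i)$ and consider gradient descent with scalar responses $Y_i$ and step size $\alpha\le1$:
$$\theta^0=0,\qquad\theta^i=\theta^{i-1}-\alpha(\langle\theta^{i-1},\psi_i\rangle-Y_i)\psi_i.$$
At an independent test input $x$, the average of $\theta^0,\dots,\theta^{N-1}$ predicts $\sum_i\beta_iY_i$. The coefficients $\beta_i$ depend only on the inputs.

If $Y_i=\langle\theta,\psi_i\rangle$, then $\|\theta^i-\theta\|^2\le\|\theta^{i-1}-\theta\|^2-\alpha\langle\theta^{i-1}-\theta,\psi_i\rangle^2$. If instead the $Y_i$ are independent random signs, then
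$$\mathbb E\|\theta^i\|^2\le\mathbb E\|\theta^{i-1}\|^2-\alpha\mathbb E\langle\theta^{i-1},\psi_i\rangle^2+\alpha^2.$$
Summing over $i$ and applying Jensen's inequality gives, respectively,
$$\mathbb E\Big(\sum_i\beta_i\langle\theta,\psi_i\rangle-\langle\theta,\psi(x)\rangle\Big)^2\le\frac{\|\theta\|^2}{\alpha N},\qquad\mathbb E\sum_i\beta_i^2\le\alpha.\tag{2}$$

The learner uses the scores $f(x)=-\sum_i\beta_iL(:,y_i)$. We have
$$f(x)+Lq_x=\Big(Lq_x-\sum_i\beta_iLq_{x_i}\Big)-\sum_i\beta_i\big(L(:,y_i)-Lq_{x_i}\big).$$
Apply $D$ to both terms. By (2) and Assumption 2, the first has expected sup norm at most $\Lambda B/\sqrt{\alpha N}$.

Given the inputs, the second is a sum of independent centered vectors. A factorization of $DL$ bounds its expected sup norm by $\gamma(DL)\|\beta\|_2$. Each row of $DL$ lies in an interval of length $1+2E\le2$, so Hoeffding's lemma also gives the bound $\sqrt{2\ln(2k)}\|\beta\|_2$.

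By (1) and (2), the expected excess risk is at most $2E+2\Lambda B/\sqrt{\alpha N}+2\Gamma\sqrt\alpha$. Take $\alpha=\min\{1,\delta^2/(16\Gamma^2)\}$. ∎

Define the *gap* of two distributions by
$$\operatorname{gap}(q^0,q^1):=\min_c\tfrac12\big(\delta\ell(c,q^0)+\delta\ell(c,q^1)\big).$$

**Lemma 8 (Hard pairs).** Let $(q_x^0,q_x^1)$, $x=1,\dots,M$, be pairs with gap at least $\eta$. Put $h_x:=L(q^1_x-q^0_x)$ and $\bar q_x:=(q_x^0+q_x^1)/2$. Suppose that $\sum_x(h_x)_c^2\le K^2$ for every $c$, and that the matrix with columns $L\bar q_x$ has factorization norm at most $K$. Then
$$H^*(\eta)\le\frac{K^2}{8M},\qquad N(\varepsilon,B)>\frac M2\quad\text{for }\varepsilon<\frac\eta2,\ B\ge2K.$$

*Proof.* Fix $w$, $\mathcal F$ and $\mathrm{pred}$. Some $x$ has $\|h_x\|_w^2\le K^2/M$. Let $f\in\mathcal F$ minimize the surrogate risk under $\bar q_x$. Orthogonal projections are contractions, so the excess surrogate risk of $f$ under either $q_x^0$ or $q_x^1$ is at most $\frac12\|h_x/2\|_w^2$. Under one of the two, $\mathrm{pred}(f)$ has excess risk at least $\eta$.

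For the sample bound, write $(L\bar q_x)_c=\langle a_c,v_x\rangle$ with $\|a_c\|\le K$ and $\|v_x\|\le1$. Let $x$ be uniform on $\{1,\dots,M\}$ and put $\psi(x)=(v_x,e_x)/\sqrt2$, where $e_x$ is a standard basis vector. Draw independent fair bits $\sigma_x$ and set $q_x=q_x^{\sigma_x}$. Assumption 2 holds with
$$\theta_c=\sqrt2\,\Big(a_c,\ \big((\sigma_x-\tfrac12)(h_x)_c\big)_x\Big),\qquad\|\theta_c\|\le2K.$$
With at most $M/2$ examples, the test input is unseen with probability at least $1/2$. Its bit is then independent of the data, so the expected excess risk on it is at least $\eta$. ∎

**Remark.** The same pairs limit the larger family $\sum_cw_c(L(c,y)a(f_c)+b(f_c))$ of [1, App. C]. On any set of scores where $\|a(f)\|_w\le1$, the surrogate risks under $\bar q_x$ and $q_x^\sigma$ differ uniformly by at most $\|h_x\|_w/2$. The calibration function at $\eta$ is therefore at most $K/\sqrt M$.

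## B Bounds for distance losses

Let $\chi_S(c):=\prod_{i\in S}c_i$. These characters are orthonormal for uniform $w$. In this section, $\|\cdot\|$ is the corresponding norm and $\hat f_S$ is the coefficient of $\chi_S$ in $f$. By symmetry,
$$L(c,y)=\sum_S\lambda_{|S|}\chi_S(c)\chi_S(y).$$
Put $\zeta_i:=\binom Ti^{1/2}\lambda_i$ and $K_i:=\binom Ti^{-1/2}\sum_{|S|=i}\chi_S$. Then $\|K_i\|=1$ and $\zeta_i=\mathbb E[g(u)K_i(y)]$, where $y$ is uniform and $u$ is the mean of its coordinates.

### B.1 Lower bound on the calibration function

**Lemma 9.** For a smooth profile, if $i\ge1$ and $u^i\in\mathcal P_d$, then $\zeta_i^2=\Omega(T^{-d})$.

*Proof.* Let $j\ge i$ be the least index of the same parity as $i$ with $g^{(j)}(0)\ne0$. Then $j\le d$. On $[-1,1]$, write $g(u)=\sum_{r\le j}g_ru^r+O(|u|^{j+1})$.

The power $u^r$ is orthogonal to $K_i$ if $r<i$ or if $r-i$ is odd. Also $\mathbb Eu^{2j+2}=O(T^{-j-1})$. By the choice of $j$ and the Cauchy–Schwarz inequality,
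$$\zeta_i=g_j\,\mathbb E[u^jK_i]+O(T^{-(j+1)/2}).$$
For $|S|=i$, the number $T^j\,\mathbb E[u^j\chi_S]$ counts sequences of $j$ indices in which exactly the elements of $S$ occur an odd number of times. Listing $S$ and appending repeated pairs gives $T^{(j-i)/2}$ such sequences. Hence $\mathbb E[u^jK_i]=\Omega(T^{-j/2})$. ∎

Part 1 of Theorem 3 follows from Lemma 9 and the next proposition, which does not assume smoothness.

**Proposition 10.** Let $p(u)=\sum_ia_iu^i$ be a fixed polynomial with $|g-p|\le E$ on $[-1,1]$, and let $d\ge1$. Suppose that $\zeta_i^2=\Omega(T^{-d})$ whenever $i\ge1$ and $a_i\ne0$. Then $H^\circ(\varepsilon)=\Omega(T^{-d})$ and $N(\varepsilon,B)=O(B^2T^d)$ for every $\varepsilon>2E$.

*Proof.* We may assume $\varepsilon\le1$. Define
$$(Df)_c:=\sum_{i\ge1:\,a_i\ne0}\frac{a_i}{\lambda_i\binom Ti}\sum_{|S|=i}\hat f_S\chi_S(c).$$
By Cauchy–Schwarz, $\|Df\|_\infty\le(\sum_ia_i^2/\zeta_i^2)^{1/2}\|f\|\le\Lambda\|f\|$, where $\Lambda:=CT^{d/2}$ for a constant $C>0$. Comparing sampling of coordinates with and without replacement gives
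$$(DL)(c,y)=\sum_{i\ge1}\frac{a_i}{\binom Ti}\sum_{|S|=i}\chi_S(c)\chi_S(y)=p(u(c,y))-a_0+O(1/T).\tag{3}$$
The middle expression shows that $\gamma(DL)\le\sum_i|a_i|$. Lemma 7 with $b_c=a_0$ now gives the bound on $N$.

It remains to realize $D$ by a subspace and the plain argmax. Let $V$ be the span of the characters of degree at most $\deg p$. Then $\|v\|_\infty\le\sqrt{\dim V}\|v\|$ on $V$. Let $\mathcal C$ consist of the predictions whose first $\lceil\sqrt T\rceil$ coordinates equal $1$. Put $W:=T(\Lambda+\sqrt{\dim V})$, and for $v\in V$ define
$$(Uv)_c:=\begin{cases}v_c,&c\notin\mathcal C,\\(Dv)_c-W\hat v_\emptyset,&c\in\mathcal C.\end{cases}$$
Our subspace is $\mathcal F:=UV$. The set $\mathcal C$ has weight at most $2^{-\sqrt T}$, and $W$ is polynomially bounded. So $\|Uv-v\|\le\iota\|v\|$, where $\iota$ decays faster than every power of $T$.

Let $\delta:=(\varepsilon-2E)/(3\Lambda)$, and suppose that $f=Uv$ has excess surrogate risk at most $\delta^2/2$ under $q$. Let $v^*$ be the projection of $-Lq$ on $V$. Comparing $f$ with $0$ gives $\|v\|\le4$ for large $T$. Comparing $f$ with $Uv^*$ then gives
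$$\|v-v^*\|^2=\|v+Lq\|^2-\|v^*+Lq\|^2\le\delta^2+O(\iota).$$

In particular, $-\hat v_\emptyset=\lambda_0+o(1)=\varphi(1/2)+o(1)$. For large $T$, the scores on $\mathcal C$ are thus at least $W\varphi(1/2)/2-4\Lambda$. The other scores are at most $4\sqrt{\dim V}$. So $\arg\max f$ lies in $\mathcal C$ and maximizes $Dv$ there.

Since $Dv^*=-DLq$, we have $\|Dv+DLq\|_\infty\le\Lambda\delta+o(1)$. Every prediction is within normalized distance $o(1)$ of $\mathcal C$, and $\varphi$ is uniformly continuous. With (3), this gives
$$\delta\ell(\arg\max f,q)\le2E+2\Lambda\delta+o(1)<\varepsilon,$$
uniformly over such $f$ and $q$. Hence $H^\circ(\varepsilon)\ge\delta^2/2$. ∎

### B.2 Upper bound on the calibration function

Call a space of polynomials *admissible* if it is spanned by $1$ and finitely many monomials, and contains $u^{j-2}$ whenever it contains $u^j$ with $j\ge2$. Each $\mathcal P_d$ is admissible.

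Suppose that $g$ has uniform distance $E>0$ from such a space $\mathcal P$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates $\mathcal P$ and integrates $g$ to $E$. Its total mass is zero. Hence there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with
$$\int p\,d\nu_0=\int p\,d\nu_1\quad(p\in\mathcal P),\qquad\int g\,d(\nu_1-\nu_0)=2E.\tag{4}$$

**Lemma 11.** For every profile there is a non-decreasing $\omega:(0,1]\to(0,1]$ with the following property. If $g$ has distance $E>0$ from an admissible space $\mathcal P$, then for large $T$ there are distributions $q^0,q^1$ with gap at least $2\omega(E)$ and
$$\mathbb E_{q^0}\,p(u(c,y))=\mathbb E_{q^1}\,p(u(c,y))\qquad\text{for all }c\text{ and all }p\in\mathcal P.\tag{5}$$
Under the hypotheses of part 3 of Theorem 3, $\omega$ can be taken linear.

*Proof.* Choose $z,z'$ at normalized distance $\vartheta:=\lceil T/2\rceil/T$. Let $\pi_{z,\nu}$ be the law of $y$ obtained by drawing $s\sim\nu$ and then independent coordinates with means $sz_i$. For $a,\sigma\in[0,1]$, put $\nu_\sigma:=(1-\sigma)\nu_0+\sigma\nu_1$ and
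$$q(a,\sigma):=(1-\kappa)\big((1-a)e_z+ae_{z'}\big)+\frac\kappa2\big(\pi_{z,\nu_\sigma}+\pi_{z',\nu_{1-\sigma}}\big),$$
with $\kappa$ chosen below. Our pair will be $q(a,0),q(a,1)$ for a suitable $a$.

Given $s$, the expectation of $u(c,y)^j$ is a combination of $s^j,s^{j-2},\dots$, as one sees by expanding in characters. Thus (4) implies (5) for every $a$.

The vector $h:=L(q(a,1)-q(a,0))$ does not depend on $a$. Given $s$, the variance of $u(c,y)$ is at most $1/T$. Therefore, uniformly in $c$,
$$h_c=\frac\kappa2\big(G(u(c,z))-G(u(c,z'))\big)+o(1),\qquad G(u):=\int g(su)\,d(\nu_1-\nu_0)(s).\tag{6}$$
Here $G(1)=2E$ and $G(0)=0$, and the modulus of continuity of $G$ is at most twice that of $g$.

*General profiles.* Choose $t_0\in(0,1/3]$ such that $G(u)-G(u')\ge3E/2$ whenever $u\ge1-2t_0$ and $|u'|\le3t_0$. We can take $t_0$ to depend only on $\varphi$ and $E$, and to be non-decreasing in $E$. Put $\kappa:=\frac13\min_{t\ge t_0}\varphi(t)$.

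Under $q(0,\sigma)$, the prediction $z$ has risk at most $\kappa$. Predictions at distance at least $t_0$ from $z$ have risk at least $2\kappa$. By (6), every optimal $c$ therefore has $h_c\ge\kappa E/2$ for large $T$. Likewise, every optimal $c$ under $q(1,\sigma)$ has $h_c\le-\kappa E/2$.

Let $m(a,\sigma):=\min_c(Lq(a,\sigma))_c$. This function is jointly concave and is 1-Lipschitz in $a$. The preceding paragraph gives
$$[m(0,1)-m(0,0)]-[m(1,1)-m(1,0)]\ge\kappa E.$$
Let $n:=\lceil4/(\kappa E)\rceil$ and $a_i:=i/n$, and let $\eta_i$ be the gap of the pair at $a_i$. For $0<i<n$, concavity gives
$$\begin{aligned}2\eta_i&=2m(a_i,\tfrac12)-m(a_i,1)-m(a_i,0)\\&\ge[m(a_{i-1},1)-m(a_i,1)]+[m(a_{i+1},0)-m(a_i,0)].\end{aligned}$$
Summing gives $2\sum_i\eta_i\ge\kappa E-2/n\ge\kappa E/2$. So some $\eta_i$ is at least $(\kappa E)^2/16$, and we take $\omega(E):=(\kappa E)^2/32$.

*Concave profiles.* Now $L$ satisfies the triangle inequality. Since $\varphi$ is not linear on $[0,1/2]$,
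$$\beta:=\frac{\varphi(1/2)-\varphi(1/6)}{\varphi(1/3)}<1.$$
Take $\kappa:=(1-\beta)/3$ and $a=1/2$. Let $c$ have distances $t\le t'$ from $z,z'$, the other case being symmetric. Put $r:=\min(t,\vartheta/2)\le1/3$. Then $t'\ge\vartheta-r$, and concavity gives
$$\varphi(\vartheta)-\varphi(t')\le\varphi(\tfrac12)-\varphi(\tfrac12-r)\le3r\beta\varphi(\tfrac13)\le\beta\varphi(t).$$
Hence, for $q=q(1/2,\sigma)$ with any $\sigma$,
$$(Lq)_c-(Lq)_z\ge\Big(\frac{(1-\kappa)(1-\beta)}2-\kappa\Big)\varphi(t)\ge0.$$
So $z$ or $z'$ is always optimal. The reflection of the cube exchanging them shows that they tie at $\sigma=1/2$ and that $h_{z'}=-h_z$. The gap is therefore $|h_z|/2=\kappa E/2+o(1)$. Take $\omega(E):=\kappa E/6$. ∎

**Lemma 12.** In the setting of Lemma 11, let $p=\sum_jp_ju^j\in\mathcal P$ and $R:=g-p$. Suppose that a multiset $Z\subseteq\{\pm1\}^T$ satisfies
$$\sum_{z\in Z}R(u(c,z))^2\le K_0^2\qquad\text{for all }c.$$
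Then Lemma 8 applies with $M=|Z|$, $\eta=2\omega(E)$ and $K=2K_0+\sum_j|p_j|$.

*Proof.* For $z\in Z$, let $q_z^\sigma$ be the law of the coordinatewise product $y\circ z$ with $y\sim q^\sigma$. Translation preserves the gap and (5). Regard $p$ and $R$ as matrices through $u(c,y)$. By Jensen's inequality,
$$\sum_z(Rq_z^\sigma)_c^2\le\mathbb E_{y\sim q^\sigma}\sum_zR(u(c\circ y,z))^2\le K_0^2.$$
By (5), $h_z=Rq^1_z-Rq^0_z$, so $\sum_z(h_z)_c^2\le4K_0^2$. Tensor powers show that the matrix $u(c,y)^j$ has factorization norm at most one. So the matrix with columns $L\bar q_z=p\bar q_z+R\bar q_z$ has factorization norm at most $\sum_j|p_j|+K_0$. ∎

*Proof of Theorem 3, parts 2 and 3.* Let $p\in\mathcal P_d$ be the Taylor polynomial of $g$ of order $d$. Then $|R(u)|\le C|u|^{d+1}$ on $[-1,1]$. By [15], there is a multiset $Z$ with $T^{d+1}\le|Z|\le2(2T)^{d+1}$ such that the coordinates of a uniform element are $(2d+2)$-wise independent fair signs. For every $c$,
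$$\sum_{z\in Z}R(u(c,z))^2\le C^2|Z|\,(2d+1)!!\,T^{-d-1}=O(1).$$
Apply Lemmas 11, 12 and 8. ∎

### B.3 The dichotomy and specific losses

*Proof of Corollary 4.* By Theorem 3, statements 1–3 all hold if $E_d\to0$. If $\inf_dE_d>0$, they all fail for any $\varepsilon<\omega(\inf_dE_d)$.

The spaces $\mathcal P_d$ split by parity, so $E_d\to0$ exactly when the even and odd parts of $g$ can both be approximated. If a part has infinitely many non-zero derivatives at $0$, all polynomials of its parity are eventually available, and the Weierstrass theorem applies. Otherwise, the available polynomials of that parity form a finite-dimensional space containing the Taylor series of that part. The part is then approximable exactly when it is a polynomial. ∎

**Polynomial, Gaussian and Euclidean losses.** A polynomial profile of degree $d$ has $E_d=0<E_{d-1}$. The other two profiles are increasing and strictly concave, and none of their derivatives vanishes at $1/2$.

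For $1-e^{-\beta t}$, we use the classical fact that $2^d(d+1)!\,E_d$ lies between the minimum and the maximum of $|g^{(d+1)}|$ on $[-1,1]$ [9]. It gives $\log(1/E_d)\sim d\log d$ as $d\to\infty$.

For $\sqrt t$, the substitution $t=x^2$ identifies $E_d$ with the error of best approximation of $|x|$ on $[-1,1]$ in degree $2d$. This is $\Theta(1/d)$ [17].

*Proof of Proposition 5.* Suppose first that $\tau\ne1/2$. Then $g$ is not affine, but it equals an affine function $p$ on some interval $[-\delta,\delta]$. Also $|g-p|\le1$.

By Hoeffding's inequality and a union bound, there is a set $Z$ of $e^{\Omega(T)}$ sign vectors with $|u(z,z')|\le\delta^2/2$ for distinct $z,z'$. Suppose that $n$ of them have $|u(c,z)|>\delta$. Cauchy–Schwarz applied to their signed sum gives $n^2\delta^2\le n+n^2\delta^2/2$, so $n\le2/\delta^2$. Lemma 12 applies with $\mathcal P=\operatorname{span}\{1,u\}$ and $K_0^2=2/\delta^2$.

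Now let $\tau=1/2$, so that $g(u)=\frac12-\frac14(u+|u|)$. Then $\zeta_1=-1/(4\sqrt T)$. As a polynomial in $\sqrt T\,u$, the normalized Krawtchouk polynomial $K_i$ converges coefficientwise to the normalized Hermite polynomial $\mathrm{He}_i/\sqrt{i!}$. For even $i\ge2$ and standard normal $X$, the central limit theorem and bounded moments give
$$\sqrt T\,\zeta_i\to-\frac{\mathbb E[|X|\,\mathrm{He}_i(X)]}{4\sqrt{i!}}=-\frac{\mathrm{He}_{i-2}(0)}{2\sqrt{2\pi\,i!}}\ne0.$$
Even polynomials approximate $|u|$ uniformly. So Proposition 10 applies with $d=1$ for every $\varepsilon>0$. The converse is the proof of part 2 of Theorem 3 with $d=0$, which needs only $|g(u)-g(0)|\le|u|/2$. ∎

## C Bounds for the Jaccard loss

### C.1 Lower bound on the calibration function

Let $\mu_p$ be the law of a set that contains each item independently with probability $p$. We use the weights
$$w:=\frac1{T+1}\sum_{\lambda=0}^T\mu_{\lambda/(\lambda+T)}.$$

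**Proposition 13.** Fix $d\ge1$. For large $T$, there is a matrix $D$ with $|(DJ)(c,y)-J(c,y)|\le2\rho^{-d}$ for all $c,y$, and $\|Df\|_\infty^2\le O(T^{d+1})\|f\|_w^2$ for all $f$.

*Proof.* Set $(Df)_\emptyset:=f_\emptyset$. This row is exact, and it meets the norm bound because $w_\emptyset\ge1/(T+1)$.

In every other row, we first replace $f_\emptyset$ by zero. This does not increase $\|f\|_w$ and leaves $J(:,y)$ unchanged for $y\ne\emptyset$. It also gives the correct value $0$ for $y=\emptyset$. So from now on, $c$ and $y$ are non-empty. Write
$$m=|c|,\qquad n=|y|,\qquad a=|c\cap y|,\qquad r=\frac a{m+n}\in[0,\tfrac12].$$
Then $J(c,y)=r/(1-r)$.

*Step 1: available functionals.* Fix $p=\lambda/(\lambda+T)$ with an integer $1\le\lambda\le T$, and a direction $v\in\mathbb R^T$. Let $F_f(z)$ be the polynomial in $z$ giving the mean of $f$ under independent inclusion probabilities $p_t(z)=p+zv_t$. The density of a set $c'$ with respect to $\mu_p$ is
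$$\prod_t\Big(1+zv_t\frac{[t\in c']-p}{p(1-p)}\Big).$$
Expanding this product and using orthogonality gives, for the coefficient of $z^j$,
$$\big([z^j]F_f\big)^2\le\Big(\frac{\|v\|_2^2}{p(1-p)}\Big)^j(T+1)\|f\|_w^2.\tag{7}$$
Write $F$ for $F_f$ with $f=J(:,y)$. Since $J(c',y)=|c'\cap y|/(n+|c'\setminus y|)$, independence gives
$$F(z)=\Big(\sum_{t\in y}p_t(z)\Big)\int_0^1(1-s)^{n-1}\prod_{t\notin y}(1-p_t(z)s)\,ds.\tag{8}$$

Let $C_d$ be the Chebyshev polynomial of degree $d$, and put $Q(s):=C_d(3-4s)/C_d(3)$. Then
$$Q(0)=1,\qquad|Q(1-r)|\le\frac1{C_d(3)}=\frac2{\rho^d+\rho^{-d}}<2\rho^{-d}.\tag{9}$$

*Step 2: large predictions.* Take $p=m/(m+T)$ and $v_t=[t\in c]-p$. Then $\|v\|_2^2/(p(1-p))\le T+m$ and $\|v\|_1\le2m$. This choice of $p$ gives the identity
$$n+\sum_{t\notin y}p_t(z)=(m+n)(1-p)(1-\xi z),\qquad1-\xi:=\frac{1-r}{1-p}.$$
Consider the ratio of expectations
$$\tilde F(z):=\frac{\sum_{t\in y}p_t(z)}{n+\sum_{t\notin y}p_t(z)}=\tilde F_0+\frac{\tilde F_1z}{1-\xi z}.$$
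Its Taylor coefficients are $\tilde F_j=\tilde F_1\xi^{j-1}$ for $j\ge1$. Also $\tilde F(1)=J(c,y)$ and $\tilde F(0)\in[0,1]$.

Define $b_1,\dots,b_d$ by the polynomial identity
$$\sum_{j=1}^db_jX^{j-1}=\frac{1-Q((1-p)(1-X))}{1-X}.$$
These coefficients do not depend on $y$, and they are bounded uniformly over $p\in[0,1/2]$. Substituting $X=\xi$ gives
$$J(c,y)-\tilde F_0-\sum_{j=1}^db_j\tilde F_j=\big(\tilde F(1)-\tilde F(0)\big)\,Q(1-r).\tag{10}$$
We set $(Df)_c:=[z^0]F_f+\sum_jb_j[z^j]F_f$. This row meets the norm bound by (7).

It remains to compare $F$ with $\tilde F$. For complex $|z|\le1/8$, we have $|1-p_t(z)s|\le\exp(-ps+|v_t|s/8)$. So the integrand in (8) has modulus at most $e\cdot e^{-s(m+n)/4}$. The prefactor has modulus at most $n$, and hence $|F|\le4e$. The denominator of $\tilde F$ has modulus at least $(m+n)/4$, so $|\tilde F|\le4$.

For real $z\in[0,1/8]$, the variable $Y=|c'\setminus y|$ has variance at most its mean. Therefore
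$$|F(z)-\tilde F(z)|\le n\,\mathbb E\Big|\frac1{n+Y}-\frac1{n+\mathbb EY}\Big|\le\frac1{\sqrt{n+\mathbb EY}}\le\frac2{\sqrt m}.$$
By Montel's theorem and the identity theorem, each Taylor coefficient of $F-\tilde F$ tends to zero along every sequence of triples $(T,c,y)$ with $m\to\infty$. By (9) and (10), there is thus a constant $m_0(d)$ such that the row has error at most $2\rho^{-d}$ whenever $m\ge m_0$.

*Step 3: small predictions.* Fix $1\le m<m_0$. Take $v_t=[t\in c]$ and $p=\lambda/(\lambda+T)$ for a fixed integer $\lambda\ge1$. Then $\|v\|_2^2/(p(1-p))=O(T)$. For $j\ge1$, equation (8) gives
$$[z^j]F=(-1)^{j-1}a\binom{m-a}{j-1}\int_0^1(1-s)^{n-1}s^{j-1}(1-ps)^{T-n-j+1}\,ds+O(p).$$
For each $n$, the integral converges as $T\to\infty$ to
$$I_{j,\lambda}(n):=\int_0^1(1-s)^{n-1}s^{j-1}e^{-\lambda s}\,ds.$$
Both integrals are at most $1/n$ whenever the binomial coefficient is non-zero. So the convergence of $[z^j]F$ is uniform in $c$ and $y$.

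For fixed $j$, the sequences $I_{j,\lambda}$, $\lambda=1,2,\dots$, span a dense subspace of the space of sequences tending to zero, with the sup norm. Indeed, suppose that a summable sequence $(\alpha_n)$ annihilates all of them. Then $s^{j-1}\sum_n\alpha_n(1-s)^{n-1}$ is orthogonal on $[0,1]$ to every $e^{-\lambda s}$. It vanishes by the Weierstrass theorem, so $\alpha=0$.

The polynomial $P(r):=r(1-Q(1-r))/(1-r)$ has degree at most $d$ and vanishes at $0$. By (9), it is within $1/C_d(3)$ of $J(c,y)$. The polynomials $a\binom{m-a}{j-1}$, $1\le j\le d$, form a basis of the polynomials in $a$ of degree at most $d$ that vanish at $0$. Hence
$$P\Big(\frac a{m+n}\Big)=\sum_{j=1}^dA_j(n)\,a\binom{m-a}{j-1},$$
where each $A_j(n)$ tends to zero as $n\to\infty$.

Approximate each $A_j$ uniformly by a finite combination of the $I_{j,\lambda}$. Let $(Df)_c$ be the corresponding combination of the functionals $(-1)^{j-1}[z^j]F_f$. Its coefficients depend only on $d$ and $m$, so (7) gives the norm bound. With fine enough approximations and large $T$, the error is at most $2\rho^{-d}$. There are only finitely many $m<m_0$, which finishes the proof. ∎

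*Proof of the $O(T^{l+4})$ bounds in Theorem 6.* Take $d=l+2$. Apply Lemma 7 with $b=\mathbf 1-D\mathbf 1$, $E=2\rho^{-d}$, $\Lambda^2=O(T^{l+3})$ and $\Gamma^2=O(T)$. It applies because $\varepsilon>\rho^{-l-1}>4\rho^{-d}$. ∎

### C.2 Upper bound on the calibration function

Under a uniformly random order of the items, $J(c,y)$ is the probability that $c$ and $y$ have the same first element [7]. Here the empty set receives a special symbol. It follows that $L$ satisfies the triangle inequality, that $\gamma(J)\le1$, and that $\gamma(L)\le2$.

*Proof of the $\Omega(T^{l-1})$ bounds in Theorem 6.* Put $d=l-2$ and
$$g(u):=\frac{1+u}{3-u}=\frac4{3-u}-1.$$
By Chebyshev's formula [9], for $A>1$ the best degree-$d$ approximation of $1/(A-u)$ on $[-1,1]$ has error $(A-\sqrt{A^2-1})^d/(A^2-1)$. For $g$, the error is thus $\rho^{-d}/2$. By (4), there are $\nu_0,\nu_1$ with equal moments up to order $d$ and $\int g\,d(\nu_1-\nu_0)=\rho^{-d}$.

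Generate $\xi\in\{\pm1\}^s$ by drawing a mean from $\nu_\sigma$ and then $s$ independent signs with that mean. Let $m_\sigma:=\mathbb E\,g(\frac1s\sum_i\xi_i)$. Fix $s=s(d)$ so large that $m_1-m_0\ge0.95\rho^{-d}$. Every polynomial in $\xi$ of degree at most $d$ has the same expectation for $\sigma=0$ and $\sigma=1$.

*The pairs.* For large $T$, choose a prime $P\ge s$ with $T/(4s)\le P\le T/(2s)$. Identify some of the items with $\{1,\dots,s\}\times\mathbb F_P\times\{\pm1\}$. Let $x$ range over the $M=P^{d+1}$ polynomials over $\mathbb F_P$ of degree at most $d$, and put
$$y_x(\xi):=\{(i,x(i),\xi_i):1\le i\le s\},\qquad c_x:=y_x(1,\dots,1).$$
Then $J(c_x,y_x(\xi))=g(\frac1s\sum_i\xi_i)$. Let $\pi_x^\sigma$ be the law of $y_x(\xi)$. With $\bar m:=(m_0+m_1)/2$ and $\alpha:=1/(3+\bar m)\in[\frac14,\frac13]$, define
$$q_x^\sigma:=\alpha\big(e_{c_x}+\pi_x^\sigma+(1+\bar m)e_\emptyset\big).$$

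*The gap.* The triangle inequality gives $J(c,c_x)+J(c,y)\le1+J(c_x,y)$. So $c_x$ is the best non-empty prediction under $q_x^\sigma$, with expected score $\alpha(1+m_\sigma)$. The empty prediction has expected score $\alpha(1+\bar m)$. Since $\rho^2>33.9$,
$$\operatorname{gap}(q_x^0,q_x^1)=\frac{\alpha(m_1-m_0)}4\ge\frac{0.95}{16}\rho^{-d}>2\rho^{-d-2}\ge2\varepsilon.$$

*The differences.* We have $(h_x)_\emptyset=0$. Fix $c$ of size $m\ge1$ and put $A:=m+s$. Let $I_x$ be the set of indices $i$ for which $c$ contains exactly one of the two items $(i,x(i),\pm1)$. Then
$$|c\cap y_x(\xi)|=j_0+\frac12\sum_{i\in I_x}\pm\xi_i,$$
where $j_0\le m/2$ and the signs do not depend on $\xi$. If $|I_x|\le d$, then $J(c,y_x(\xi))$ depends on at most $d$ signs, so $(h_x)_c=0$. In general,
$$1+J(c,y_x(\xi))=\frac A{A-j_0}\sum_{j\ge0}v^j,\qquad v:=\frac{\sum_{i\in I_x}\pm\xi_i}{2(A-j_0)},\qquad|v|\le\frac{|I_x|}{m+2s}\le\frac13.$$
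The terms with $j\le d$ have equal expectations for the two values of $\sigma$. The others sum to at most $3|v|^{d+1}$ in absolute value. With $r:=d+1$ and $\alpha\le1/3$, we get
$$|(h_x)_c|\le2(|I_x|/A)^r.$$

Any $r$ points lie on the graph of at most one polynomial $x$, so $\sum_x\binom{|I_x|}r\le\binom mr$. We also have $|I_x|\le s$, $\binom mr\le(em/r)^r$, and $i^r\le r^r\binom ir$ for $i\ge r$. Hence
$$\sum_x(h_x)_c^2\le4\Big(\frac s{A^2}\Big)^r\sum_{x:\,|I_x|\ge r}|I_x|^r\le4\Big(\frac{ems}{(m+s)^2}\Big)^r\le4.$$
Together with $\gamma(L)\le2$, this verifies the hypotheses of Lemma 8 with $K=2$ and $M=\Omega(T^{l-1})$. ∎
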